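# Converging to Team-Maxmin Equilibria at a Rate Independent of the Adversary's Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Team-Maxmin Equilibria (TMEs) describe optimal play for a team whose members randomize independently against an adversary. When the adversary has too many actions to list, these actions must be generated as best responses. Zhang & An (2020) proved that their strategy generation algorithm ISGT reaches a TME, but gave no rate, and known approximation schemes take exponential time when the adversary has exponentially many actions. Let payoffs lie in $[0,1]$, and let $L$ be the logarithm of the number of joint team actions. We first show that every algorithm needs $\exp(\Omega(L^2/\epsilon^2))$ best responses in the worst case to find an $\epsilon$-TME, provided that $\epsilon$ is below an absolute constant and each of the $k\ge2$ teammates has $m\ge(k/\epsilon)^{10}$ actions. Second, we design a branching algorithm (BISGT) that finds an $\epsilon$-TME of every game with $\exp(O(L^2/\epsilon^2))$ best responses, however many actions the adversary has. Third, given exact best responses and an exact solver for restricted games, we keep this rate and also terminate at an exact TME. Finally, we obtain a quasi-polynomial approximation scheme for network security games with polylogarithmically many defenders.

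## 1. Introduction

Many large two-player zero-sum games can be solved without being written down. Incremental Strategy Generation (ISG) solves a small restricted game and enlarges it with best responses (McMahan et al., 2003). If only one player has a huge action set, there is also a strong guarantee: multiplicative weights approximates the value with a number of best responses that does not depend on the size of that set (Freund & Schapire, 1999).

We ask for such a guarantee for Team-Maxmin Equilibria (TMEs) (von Stengel & Koller, 1997). Here several teammates share a utility function but cannot correlate their actions, so their optimization problem is not convex. Network security games are the motivating example (Jain et al., 2011). Each defender guards one edge, while the adversary chooses among exponentially many paths.

Zhang & An (2020) showed that ordinary ISG can stop at an equilibrium far worse for the team than a TME. Their main theorems state that two repaired algorithms, ISGT and CISGT, converge to a TME. The termination argument uses only the finiteness of the action sets, so it allows every path to be generated. Each iteration of ISGT also solves a non-convex program. Approximation schemes based on sampling (Hansen et al., 2008) do have explicit bounds, but the logarithm of the adversary's number of actions appears in their exponent.

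We replace finite convergence by a rate and show that the rate is optimal. Let payoffs lie in $[0,1]$, let $A_T$ be the set of joint team actions, and put $L=\ln|A_T|$. Our main result (Theorem 3) is that an $\epsilon$-TME can be found with

$$\exp\big(O(L^2/\epsilon^2)\big)$$

adversary best responses. For fixed $\epsilon$, this is quasi-polynomial in $|A_T|$, and it does not depend on the adversary's action set. The algorithm, Branching ISGT (BISGT), lists the team's actions, accepts approximate best responses, and solves no non-convex program. Theorem 1 gives a matching unconditional lower bound for randomized algorithms, for $k\ge2$ teammates with $m\ge(k/\epsilon)^{10}$ actions each and $\epsilon$ below an absolute constant. With the exact oracles that ISGT assumes, a variant of BISGT also terminates at an exact TME (Theorem 4), which strengthens the convergence theorem of Zhang & An. Section 6 applies BISGT to network security games.

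## 2. Related Work

Approximating the TME value to inverse-polynomial accuracy is NP-hard (Borgs et al., 2010; Hansen et al., 2008). Small constant accuracy is as hard as detecting planted cliques (Eickmeyer et al., 2012). The best previous general scheme that we know of is that of Hansen et al. (2008), also used by Basilico et al. (2017). It enumerates the small-support strategies of Lipton & Young (1994). With the concentration lemma of Babichenko et al. (2013), it examines

$$\exp\big(O(L\ln(|A_n|/\epsilon)/\epsilon^2)\big)$$

profiles, where $A_n$ is the adversary's action set. Hansen et al. also show that the required supports can grow with $|A_n|$. The alternative is a grid over the team's strategies, whose size is exponential in each teammate's number of actions. Theorem 3 replaces $\ln(|A_n|/\epsilon)$ by $L$. It does not improve their exponent when $|A_n|$ is polynomial in $|A_T|$. When $|A_n|$ is exponential in $|A_T|$, it reduces an exponential bound to a quasi-polynomial one.

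Multiplicative weights with a best-response oracle is standard for two players (Freund & Schapire, 1999; Hellerstein et al., 2019). Applied to a team, it produces correlated strategies. We remove the correlation by conditioning, an idea from correlation rounding (Barak et al., 2011) and the de Finetti theorems of Brandão & Harrow (2013). Bounds with a squared logarithm in the exponent are known for free games (Aaronson et al., 2014; Brandão & Harrow, 2013). Those results optimize a single multilinear objective, and Berta et al. (2018) allow additional linear constraints on each party. Our objective is the minimum of arbitrarily many multilinear functions, accessible only through an oracle. The new step is Lemma 4, which combines conditioning with a multiplicative update.

Anagnostides et al. (2023) compute approximate Nash equilibria of these games in polynomial time by extending an approximately stationary team strategy. Such an equilibrium need not be close to a TME. Section 5.2 uses their idea in a form that does not list the adversary's actions.

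Zhang & Sandholm (2024) prove exponential lower bounds for the double oracle algorithm, and Proposition 1 is an elementary example of that kind. Theorem 1 instead applies to all algorithms. It has three familiar ingredients: adversary actions that force teammates to spread their probability, as in Hansen et al. (2008); the fact that random sign vectors have a large convex hull (Litvak et al., 2005); and Riesz products from harmonic analysis. We prove the forms we need.

## 3. Preliminaries

The team is $T=\{1,\dots,k\}$ with $k\ge2$, and the adversary is player $n=k+1$. Player $i$ has a finite action set $A_i$, and every teammate has at least two actions. Put $A_T=\times_{i\in T}A_i$. The team maximizes $u:A_T\times A_n\to[0,1]$, and the adversary minimizes it. We order the teammates so that $|A_k|$ is largest and write

$$L=\ln|A_T|,\qquad B=|A_1|\cdots|A_{k-1}|.$$

Thus $2\le B\le e^L$ and $k\le L/\ln2$.

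A team profile $x\in X_T=\times_{i\in T}\Delta(A_i)$ is identified with its product distribution on $A_T$. Functions of actions are extended to mixed strategies by expectation. For nonempty $A'\subseteq A_n$, define

$$g(x)=\min_{b\in A_n}u(x,b),\qquad v=\max_{x\in X_T}g(x),\qquad v(A')=\max_{x\in X_T}\min_{b\in A'}u(x,b).$$

We call $g(x)$ the *guarantee* of $x$ and $v$ the *TME value*. Clearly $v(A')\ge v$.

Von Stengel & Koller (1997) proved that every maximizer $x$ of $g$ extends to a Nash equilibrium $(x,y)$. Such a pair is a TME. Following Zhang & An (2020), $(x,y)$ is an *$\epsilon$-TME* if no player gains more than $\epsilon$ by deviating and $|u(x,y)-v|\le\epsilon$. Every $\epsilon$-TME satisfies $g(x)\ge v-2\epsilon$.

A *$\delta$-oracle* maps each $x\in X_T$ to an action $b(x)\in A_n$ such that $h(x):=u(x,b(x))$ satisfies

$$g(x)\le h(x)\le g(x)+\delta.$$

It is *exact* if $\delta=0$. Apart from oracle calls, we count arithmetic operations on real numbers. Evaluating an entry of $u$, or the functions $\exp$, $\ln$ and square root, counts as one operation.

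ISGT repeatedly computes a TME of a restricted game and adds every player's best response. When this adds nothing, it adds all joint team actions that earn more than the current value against some generated adversary action, and resumes. CISGT first runs ordinary ISG on the game in which the team may correlate.

We use two standard facts, both in Cesa-Bianchi & Lugosi (2006, Chapter 2).

- **Hoeffding's lemma.** If $Y\in[0,1]$, then $\ln\mathbb E e^{\eta Y}\le\eta\,\mathbb EY+\eta^2/8$.
- **Hedge.** Consider $d$ actions and any $R$ gain vectors in $[0,1]^d$. In each round, play each action with probability proportional to $\exp(\sqrt{8\ln d/R}\cdot\text{its total past gain})$. The average gain is then at least that of the best fixed action minus $\sqrt{\ln d/(2R)}$.

## 4. The Cost of Strategy Generation in Team Games

This section shows that ISGT can be exponentially slow even for constant accuracy. It then gives a limit on how fast any algorithm can be.

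### 4.1. Limitations of ISGT

**Proposition 1.** *For every $m$ divisible by $4$, there is a game with two teammates, each with $m$ actions, and $v=1/2$, with the following property. For some initialization and some choice among the equilibria of the restricted games, ISGT and CISGT each produce at least $e^{m/32}$ consecutive team strategies with guarantee $0$.*

*Proof.* Let $m=4s$ and $A_1=[s]\times[4]$. The second teammate does not affect payoffs. For $\sigma\in[4]^s$, put $S_\sigma=\{(r,\sigma_r):r\in[s]\}$.

By Hoeffding's inequality, at most a fraction $e^{-s/8}$ of all words agree with a given word in more than $s/2$ positions. Greedy selection therefore gives a set $\mathcal C$ of at least $e^{s/8}$ words, any two of which agree in at most $s/2$ positions.

The adversary has an action $b_0$ with constant payoff $1/2$. For each $\sigma\in\mathcal C$, it also has an action $b_\sigma$ with payoff $\mathbf 1[a_1\notin S_\sigma]$. The uniform strategy guarantees $1/2$, so $v=1/2$.

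Start with all team actions and with $b_0$. Suppose that $b_\sigma$ has not yet been generated. The uniform strategy on $S_\sigma$ earns at least $1/2$ against every generated action. Together with $b_0$, it is therefore a TME of the restricted game, and it stays optimal if the team may correlate. Its unique best response is $b_\sigma$, which gives payoff $0$. This can be repeated for every $\sigma\in\mathcal C$. □

### 4.2. The Difficulty of Approximating a TME

For the lower bound we allow stronger queries. A *query* either names an adversary action, or submits any distribution on $A_T$ and receives an exact best response. The distribution may be correlated, and ties are broken by a fixed order on $A_n$. In both cases the algorithm learns the whole column $u(\cdot,b)$ of the action concerned. All other computation is free, including team best responses to generated actions and the solution of restricted games. This model covers ISGT, CISGT and BISGT.

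**Theorem 1.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds. Let $k\ge2$, $0<\epsilon\le\epsilon_0$ and $m\ge(k/\epsilon)^{10}$, and put*

$$K=\exp\big(c\,(k\ln m)^2/\epsilon^2\big).$$

*Consider games with $k$ teammates who have $m$ actions each.*

*(a) In some such game, $v(A')>v+2\epsilon$ for every nonempty $A'\subseteq A_n$ with $|A'|<K$.*

*(b) For every randomized algorithm making at most $Q$ queries, there is such a game on which it outputs an $\epsilon$-TME with probability at most $(Q+1)/K$.*

Some relation between $m$ and $\epsilon$ is necessary, since a grid finds a nearly optimal team profile with $\exp(O(km\ln(k/\epsilon)))$ queries.

The proof constructs a family of candidate team profiles. Every team profile will be refuted by some adversary action, but each adversary action will refute only a fraction $1/K$ of the candidates. Take $c=2^{-22}$ and

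$$p=\lfloor k/2\rfloor,\qquad \alpha=56\epsilon,\qquad \gamma=\frac{\alpha}{\sqrt p},\qquad s=\Big\lfloor\frac{\ln m}{4\gamma^2}\Big\rfloor,\qquad \ell=\lceil m^{1/4}\rceil .$$

We have $\gamma^{-2}\le(k/\epsilon)^2\le m^{1/5}$ and $m\ge(2/\epsilon_0)^{10}$. So, for small enough $\epsilon_0$,

$$\alpha\le\tfrac1{10},\qquad s\ge\frac{\ln m}{8\gamma^2},\qquad \ell\ge(2e)^8,\qquad s\ell+1\le m^{9/20}\ln m\le m,\qquad 10^4m^{-1/10}\ln m\le\tfrac12. \tag{1}$$

Let $\Omega=[s]\times[\ell]$, and call $\{r\}\times[\ell]$ the $r$-th *cell*. A word $\sigma\in[\ell]^s$ selects one point in every cell, giving the set $S_\sigma=\{(r,\sigma_r):r\in[s]\}$.

**Lemma 1.** *There are a matrix $W\in\{-1,1\}^{\Omega\times[m]}$ and a set $\Gamma\subseteq[\ell]^s$ with $|\Gamma|\ge\ell^s/2$ with the following property. For each $\sigma\in\Gamma$, some $y^\sigma\in\Delta([m])$ satisfies*

$$\Big|\sum_jW(\omega,j)\,y^\sigma(j)-\gamma\,\mathbf 1[\omega\in S_\sigma]\Big|\le\frac{\gamma}{50}\qquad\text{for all }\omega\in\Omega.$$

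The proof is in Appendix A.

Teammates $1,\dots,p$ are *pointers*. A fixed surjection $[m]\to\Omega$ identifies their actions with points, and we view their strategies as distributions on $\Omega$. Teammates $p+1,\dots,2p$ are *signers*, whose actions are the columns of $W$. If $k$ is odd, the last teammate does not affect payoffs. Define

$$f(a)=\operatorname{Im}\prod_{i=1}^p\Big(1+\sqrt{-1}\;\frac{W(a_i,a_{p+i})}{\sqrt p}\Big).$$

Then $|f|\le(1+1/p)^{p/2}\le\sqrt e$. For $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_p)\in\Gamma^p$, let $y^{\boldsymbol\sigma}$ be the signer profile in which teammate $p+i$ plays $y^{\sigma_i}$.

**Lemma 2.** *Let $x_{\le p}$ be any pointer profile, let $\boldsymbol\sigma\in\Gamma^p$, and put $M=\frac1p\sum_{i\le p}x_i(S_{\sigma_i})$. Then*

$$|f(x_{\le p},y^{\boldsymbol\sigma})-\alpha M|\le\alpha/25.$$

*Proof.* The signs $W(a_i,a_{p+i})$ are independent. By Lemma 1, their means $\mu_i$ satisfy $|\mu_i-\gamma x_i(S_{\sigma_i})|\le\gamma/50$. By independence,

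$$f(x_{\le p},y^{\boldsymbol\sigma})=\operatorname{Im}\prod_{i}\big(1+\sqrt{-1}\,\mu_i/\sqrt p\big).$$

The linear term $\sum_i\mu_i/\sqrt p$ is within $\alpha/50$ of $\alpha M$. The other terms have odd degree $j\ge3$. Since $|\mu_i|/\sqrt p\le2\alpha/p$, their total absolute value is at most

$$\sum_{j\ge3\text{ odd}}\frac{(2\alpha)^j}{j!}\le\frac{(2\alpha)^3}{5}\le\frac{\alpha}{50}.\qquad\square$$

The *candidate* $x^{\boldsymbol\sigma}$ is the profile in which pointer $i$ is uniform on $S_{\sigma_i}$ and the signers play $y^{\boldsymbol\sigma}$. It has $M=1$, so $f(x^{\boldsymbol\sigma})\ge0.96\alpha$.

**Lemma 3.** *For every $x\in X_T$ there is a function $t:A_T\to[-1,1]$ such that $t(x)<-4\epsilon$, and $t(x^{\boldsymbol\sigma})<0$ for at most a fraction $1/K$ of all $\boldsymbol\sigma\in\Gamma^p$.*

*Proof.* Write $\bar x_i(r)$ for the probability that pointer $i$ gives to cell $r$. There are three cases.

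*Case 1: some pointer $i$ has $\sum_r(\bar x_i(r)-1/s)_+>1/8$.* Let $C$ be the set of cells with $\bar x_i(r)>1/s$, and put

$$t(a)=|C|/s-\mathbf 1[a_i\text{ lies in a cell of }C].$$

Then $t(x)<-1/8<-4\epsilon$, and $t$ has expectation $0$ under every candidate.

*Case 2: $f(x)\le3\alpha/4$.* Put $t=(f-0.9\alpha)/2$. Then $t(x)\le-0.075\alpha<-4\epsilon$, and $t$ has positive expectation under every candidate.

*Case 3: neither condition holds.* Put

$$t(a)=\tfrac12\big(0.6\alpha-f(x_{\le p},a_{p+1},\dots,a_{2p})\big),$$

which depends only on the signers' actions. Then $t(x)=(0.6\alpha-f(x))/2<-0.075\alpha<-4\epsilon$.

Suppose that $t(x^{\boldsymbol\sigma})<0$. Lemma 2 gives $\frac1p\sum_ix_i(S_{\sigma_i})>1/2$. Define

$$Y_{ir}=\min\{1,\;s\,x_i(r,\sigma_{i,r})\},\qquad Y=\sum_{i\le p}\sum_{r\le s}Y_{ir}.$$

We have $x_i(r,\sigma_{i,r})\le Y_{ir}/s+(\bar x_i(r)-1/s)_+$. As Case 1 does not hold, summing over $i$ and $r$ gives $Y>3ps/8$.

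To bound the probability of this event, first draw $\boldsymbol\sigma$ uniformly from $([\ell]^s)^p$. The variables $Y_{ir}\in[0,1]$ are independent, and $\mathbb EY_{ir}\le s\bar x_i(r)/\ell$. Hence $\mathbb EY\le ps/\ell$. Convexity gives $\ell^{\,w}\le1+\ell w$ for $w\in[0,1]$, so

$$\mathbb E\,\ell^{\,Y}\le\exp(\ell\,\mathbb EY)\le e^{ps}.$$

Conditioning on $\boldsymbol\sigma\in\Gamma^p$ multiplies probabilities by at most $2^p$. By Markov's inequality and (1), the fraction of candidates with $t(x^{\boldsymbol\sigma})<0$ is at most

$$2^pe^{ps}\ell^{-3ps/8}\le\ell^{-ps/4}\le\exp\Big(-\frac{p^2\ln^2m}{128\,\alpha^2}\Big)\le\frac1K.$$

The last step uses $p\ge k/3$ and $9\cdot128\cdot56^2<2^{22}$. In all three cases $|t|\le1$. □

*Proof of Theorem 1.* The open sets $\{x:t(x)<-4\epsilon\}$ given by Lemma 3 cover the compact set $X_T$. Choose a finite subcover. Let $A_n$ be the corresponding set of functions $t$, and put $u(a,t)=(1+t(a))/2$. In this game $G$, every profile has guarantee below $1/2-2\epsilon$. Hence $v<1/2-2\epsilon$.

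(a) If $|A'|<K$, a union bound gives a candidate with $t(x^{\boldsymbol\sigma})\ge0$ for all $t\in A'$. So $v(A')\ge1/2$.

(b) Let $G^{\boldsymbol\sigma}$ be obtained from $G$ by replacing every column with $t(x^{\boldsymbol\sigma})<0$ by the constant $1$. Its TME value is at least $1/2$.

Fix the algorithm's random choices and run it on $G$. Consider the at most $Q$ actions revealed by its queries, together with a best response in $G$ to the team profile it outputs. For all but a fraction $(Q+1)/K$ of the $\boldsymbol\sigma$, none of these columns is replaced in $G^{\boldsymbol\sigma}$.

For such $\boldsymbol\sigma$, the run on $G^{\boldsymbol\sigma}$ is identical to the run on $G$, because raising other columns does not change the first best response. The output then has guarantee below $1/2-2\epsilon$ in $G^{\boldsymbol\sigma}$, so it is not an $\epsilon$-TME. Averaging over the random choices gives one $\boldsymbol\sigma$ for which the success probability is at most $(Q+1)/K$. □

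## 5. The Branching ISGT (BISGT)

We now attain the bound of Theorem 1. We first find a nearly optimal team profile, then complete it to an $\epsilon$-TME, and finally restore exact convergence.

### 5.1. Searching for the Team's Strategy

Let $x\in X_T$ have full support, and let $b\in A_n$. The usual multiplicative update is

$$q(a)=\frac{x(a)\,e^{4\epsilon u(a,b)}}{Z},\qquad Z=\mathbb E_{a\sim x}\,e^{4\epsilon u(a,b)}.$$

In general $q$ is correlated, so the team cannot play it. We split it into $B$ product profiles. For each $z\in A_1\times\dots\times A_{k-1}$, define the *child* $x^z\in X_T$ by

$$x^z_i(a_i)=q(a_i\mid z_1,\dots,z_{i-1}). \tag{2}$$

That is, $x^z_i$ is the law of the $i$-th coordinate under $q$, given that the earlier coordinates agree with $z$. Every child has full support.

Write $\mathrm{KL}(\mu\|\nu)=\sum_a\mu(a)\ln(\mu(a)/\nu(a))$. The next lemma shows that, for any independent target profile, some child makes at least as much progress as the correlated update.

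**Lemma 4.** *For every $x^*\in X_T$, some child satisfies*

$$\mathrm{KL}(x^*\|x^z)\le\mathrm{KL}(x^*\|x)-4\epsilon\big(u(x^*,b)-u(x,b)\big)+2\epsilon^2.$$

*Proof.* Draw $z$ from $x_1^*\times\dots\times x^*_{k-1}$ and, independently, draw $a$ from $x^*$. Since $x^*$ is a product distribution, $(z_{<i},a_i)$ has the same law as $(a_{<i},a_i)$ for each $i$. Therefore

$$\mathbb E_z\,\mathrm{KL}(x^*\|x^z)=\sum_{i\in T}\mathbb E\ln\frac{x_i^*(a_i)}{q(a_i\mid z_{<i})}=\mathbb E\sum_{i\in T}\ln\frac{x_i^*(a_i)}{q(a_i\mid a_{<i})}=\mathrm{KL}(x^*\|q).$$

By the definition of $q$,

$$\mathrm{KL}(x^*\|q)=\mathrm{KL}(x^*\|x)-4\epsilon\,u(x^*,b)+\ln Z.$$

Hoeffding's lemma gives $\ln Z\le4\epsilon\,u(x,b)+2\epsilon^2$. Finally, some $z$ does at least as well as the average. □

We do not know which child is the good one, so we visit all of them.

**Algorithm 1: Search$(\epsilon)$**

1. Put $D=\lceil L/(2\epsilon^2)\rceil$. The root, at depth $0$, is the uniform profile.
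2. At each node $x$, call the oracle to obtain $b(x)$.
3. If $x$ has depth less than $D-1$, visit its $B$ children (2), formed with $b=b(x)$, in depth-first order.
4. Return a visited node $\hat x$ with the largest value of $h$.

**Theorem 2.** *With any $\delta$-oracle, Search$(\epsilon)$ makes at most $2B^{L/(2\epsilon^2)}$ calls. If $A'$ is the set of responses it receives, then*

$$v\le v(A')\le h(\hat x)+\epsilon.$$

*In particular, $g(\hat x)\ge v-\epsilon-\delta$. With an exact oracle, also $v(A')\le v+\epsilon$.*

*Proof.* The number of nodes is $\sum_{j<D}B^j\le2B^{D-1}\le2B^{L/(2\epsilon^2)}$.

Let $x^*$ attain $v(A')$, and suppose that every node $x$ has $h(x)<v(A')-\epsilon$. Since $b(x)\in A'$, every node then satisfies

$$u(x^*,b(x))-u(x,b(x))>\epsilon.$$

By Lemma 4, every node $x$ has a child with $\mathrm{KL}(x^*\|x^z)<\mathrm{KL}(x^*\|x)-2\epsilon^2$.

At the root the divergence is at most $L$. Follow such children $D$ times; the last one need not be visited by the algorithm. We reach a profile whose divergence from $x^*$ is less than $L-2\epsilon^2D\le0$, which is impossible. This proves the displayed inequality. The remaining claims follow from $h(\hat x)\le g(\hat x)+\delta\le v+\delta$. □

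Thus every game has a set of $\exp(O(L^2/\epsilon^2))$ adversary actions that determines its TME value within $\epsilon$. Theorem 1(a) shows that, in its parameter range, this exponent is optimal up to a constant factor.

### 5.2. Converging to an $\epsilon$-TME

It remains to find an adversary strategy against which no teammate wants to deviate. For $0<\epsilon\le1$, put

$$\lambda=\frac{\epsilon}{4k^2},\qquad\theta=\frac{\lambda\epsilon}{4}=\frac{\epsilon^2}{16k^2},\qquad R=\Big\lceil\frac{8kL}{\epsilon^2}\Big\rceil .$$

**Algorithm 2: BISGT$(\epsilon)$**

1. Set $x\leftarrow$ Search$(\epsilon/2)$.
2. For each teammate $i$, start a fresh copy of Hedge on $A_i$ with horizon $R$.
3. For $j=1,\dots,R$:
   - Let $w_i^j$ be teammate $i$'s Hedge strategy. Put $x^j_i=(1-\lambda)x_i+\lambda w^j_i$ and $b_j=b(x^j)$.
   - If $h(x^j)>h(x)+\theta$, set $x\leftarrow x^j$ and go to Line 2.
   - Otherwise give each teammate $i$ the gain vector $u(\cdot,x_{-i},b_j)$.
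4. Return $(x,y)$, where $y$ is the empirical distribution of $b_1,\dots,b_R$.

Here $x_{-i}$ denotes the strategies of the other teammates. Let

$$\mathrm{reg}_i=\max_{a_i}u(a_i,x_{-i},y)-u(x,y)\ge0$$

be teammate $i$'s largest gain from deviating at the output.

**Lemma 5.** *If $\delta\le\theta$, the output of BISGT$(\epsilon)$ satisfies*

$$\big(u(x,y)-g(x)\big)+\lambda\sum_{i\in T}\mathrm{reg}_i\le\lambda\epsilon.$$

*Proof.* Consider the last pass through Line 3, during which $x$ does not change. Define

$$\phi_j=(1-k\lambda)\,u(x,b_j)+\lambda\sum_{i\in T}u(w_i^j,x_{-i},b_j).$$

Both $\phi_j$ and $u(x^j,b_j)$ are weighted averages of the numbers $u(w^j_I,x_{-I},b_j)\in[0,1]$, indexed by $I\subseteq T$. In $u(x^j,b_j)$, the set $I$ has weight $\lambda^{|I|}(1-\lambda)^{k-|I|}$. In $\phi_j$, the empty set has weight $1-k\lambda$ and each singleton has weight $\lambda$.

Only singletons have a larger weight in $\phi_j$. The two weightings are therefore at total variation distance

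$$k\lambda\big(1-(1-\lambda)^{k-1}\big)\le k^2\lambda^2=\theta.$$

No restart occurs in this pass, so

$$\phi_j\le h(x^j)+\theta\le h(x)+2\theta\le g(x)+3\theta. \tag{3}$$

By the Cauchy–Schwarz inequality, the Hedge error terms of all teammates sum to at most

$$\sum_{i\in T}\sqrt{\frac{\ln|A_i|}{2R}}\le\sqrt{\frac{kL}{2R}}\le\frac\epsilon4.$$

Consequently,

$$\frac1R\sum_j\phi_j\ge(1-k\lambda)\,u(x,y)+\lambda\sum_{i\in T}\big(u(x,y)+\mathrm{reg}_i\big)-\frac{\lambda\epsilon}4=u(x,y)+\lambda\sum_{i\in T}\mathrm{reg}_i-\theta.$$

Combining this with (3) and $4\theta=\lambda\epsilon$ proves the lemma. □

We can now prove our main result.

**Theorem 3.** *Let $0<\epsilon\le1$ and $\delta\le\epsilon^2/(16k^2)$. In every game with payoffs in $[0,1]$, BISGT$(\epsilon)$ with a $\delta$-oracle returns an $\epsilon$-TME $(x,y)$ with $g(x)\ge v-\epsilon$. It makes at most*

$$2B^{2L/\epsilon^2}+\Big(\frac{8k^2}{\epsilon}+2\Big)\Big\lceil\frac{8kL}{\epsilon^2}\Big\rceil=\exp\big(O(L^2/\epsilon^2)\big)$$

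*oracle calls and $\exp(O(L^2/\epsilon^2))$ further arithmetic operations. At any time it stores only $\mathrm{poly}(|A_T|,1/\epsilon)$ numbers and adversary actions. None of these bounds depends on $|A_n|$.*

*Proof.* By Theorem 2, Line 1 makes at most $2B^{2L/\epsilon^2}$ calls and gives $h(x)\ge v-\epsilon/2$. Each restart raises $h(x)$ by more than $\theta$, and always $h(x)\le v+\theta$. There are therefore at most $8k^2/\epsilon+1$ restarts, and each pass makes at most $R$ calls.

At termination,

$$g(x)\ge h(x)-\theta\ge v-\epsilon/2-\theta\ge v-\epsilon.$$

Both terms on the left of Lemma 5 are nonnegative. Hence each teammate gains at most $\epsilon$ by deviating, and the adversary gains at most $\lambda\epsilon\le\epsilon$. Moreover,

$$v-\epsilon\le g(x)\le u(x,y)\le g(x)+\epsilon\le v+\epsilon.$$

So $(x,y)$ is an $\epsilon$-TME.

Each node and each round takes $\mathrm{poly}(|A_T|)$ operations. The search stores only its current branch and its best node. Line 3 stores only the Hedge weights and at most $R$ responses. □

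Theorems 1 and 3 together determine the exponent up to a constant factor.

**Corollary 1.** *Let $k\ge2$, let $\epsilon$ be below a sufficiently small absolute constant, and suppose that each teammate has $m\ge(k/\epsilon)^{10}$ actions. The worst-case number of queries needed to find an $\epsilon$-TME with probability at least $2/3$ is*

$$\exp\big(\Theta(k^2\ln^2m/\epsilon^2)\big).$$

### 5.3. Converging to an Exact TME

ISGT assumes exact best responses and an exact solver for restricted games. With the same tools, we obtain exact convergence and the rate together.

**Algorithm 3: Exact BISGT**

Let $A'$ be the set of all responses received so far. Alternate the following steps.

1. Advance the sequence of runs BISGT$(1)$, BISGT$(1/2)$, BISGT$(1/4),\dots$ by one oracle call. Record the output of each run that finishes.
2. Compute a TME $(x,y)$ of the restricted game with action sets $A_T$ and $A'$, and call the oracle on $x$. If $h(x)=v(A')$, return $(x,y)$.

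**Theorem 4.** *With an exact oracle and an exact solver for restricted games, Algorithm 3 returns an exact TME after at most $2|A_n|$ oracle calls. For every $\epsilon\in(0,1]$, it has also recorded or returned an $\epsilon$-TME within $\exp(O(L^2/\epsilon^2))$ calls.*

*Proof.* Suppose that Step 2 returns. Then $g(x)=v(A')\ge v$, so $x$ maximizes $g$. Also $u(x,y)=v(A')=g(x)$, so $y$ is a best response in the full game. The teammates have all their actions in the restricted game, so none of them can gain by deviating. Thus $(x,y)$ is a TME.

If Step 2 does not return, then $u(x,b(x))<v(A')=\min_{b\in A'}u(x,b)$, so $b(x)$ is a new action. Since $A'$ is nonempty after the first call, Step 2 is executed at most $|A_n|$ times.

Finally, choose $j$ with $\epsilon/2<2^{-j}\le\epsilon$. By Theorem 3, the runs up to BISGT$(2^{-j})$ make $\exp(O(L^2/\epsilon^2))$ calls in total. Step 2 at most doubles this number. □

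## 6. Application to Network Security Games

Consider the games used in the experiments of Zhang & An (2020). There is a graph $(V,E)$ without isolated vertices, and defender $i$ chooses an edge from $A_i\subseteq E$. The adversary chooses a simple path $\pi$ from a source to a target. If $\pi$ avoids all chosen edges, the adversary gains the value $\mathrm{val}(\pi)\in[0,1]$ of its target. Otherwise it gains nothing. Taking $u$ to be one minus this gain, we have

$$u(x,\pi)=1-\mathrm{val}(\pi)\prod_{i\in T}\big(1-x_i(\pi)\big),\qquad x_i(\pi)=\sum_{e\in\pi}x_i(e).$$

**Corollary 2.** *For $0<\epsilon\le1$, an $\epsilon$-TME of a network security game with $k$ defenders can be computed, without any oracle, in*

$$\exp\big(O(k^2\ln^2|E|/\epsilon^2)\big)$$

*arithmetic operations. This is quasi-polynomial in $|E|$ when $k$ and $1/\epsilon$ are polylogarithmic in $|E|$.*

*Proof.* Appendix B implements a $\delta$-oracle in $\mathrm{poly}(k,|E|)\,(k|V|/\delta+1)^k$ operations. Take $\delta=\epsilon^2/(16k^2)$ and apply Theorem 3, using $L\le k\ln|E|$ and $|V|\le2|E|$. □

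On graphs with $2^{\Omega(|E|)}$ paths, the sampling bound of Section 2 is exponential in $|E|$ even for two defenders and constant $\epsilon$.

## 7. Conclusion and Future Work

BISGT finds an $\epsilon$-TME with $\exp(O(L^2/\epsilon^2))$ best responses, regardless of how many actions the adversary has. For small $\epsilon$ and teammates with equally many actions $m\ge(k/\epsilon)^{10}$, no algorithm improves this exponent by more than a constant factor.

Our guarantees concern the worst case, and we make no claim that an unpruned search is faster than CISGT in practice. BISGT also lists the team's actions, and our bound for exact termination still depends on $|A_n|$. Open directions include pruning the search tree, finding the optimal bound when $\epsilon$ is very small relative to the team's action sets, and deciding whether network security games admit a polynomial-time approximation scheme.

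## Appendix

### A. Proof of Lemma 1

Choose the entries of $W$ independently and uniformly from $\{-1,1\}$. Fix $\sigma\in[\ell]^s$, and define

$$\rho_j=\prod_{\omega\in S_\sigma}\big(1+\gamma W(\omega,j)\big)>0,\qquad Z=\frac1m\sum_j\rho_j,\qquad Z_\omega=\frac1m\sum_j\rho_jW(\omega,j).$$

Put $\beta_\omega=\gamma\,\mathbf 1[\omega\in S_\sigma]$. Independence of the entries gives

$$\mathbb EZ=1,\qquad\mathbb EZ_\omega=\beta_\omega,\qquad\mathbb E\rho_j^2=(1+\gamma^2)^s\le e^{\gamma^2s}\le m^{1/4}.$$

The columns are independent, so $Z$ and every $Z_\omega$ have variance at most $m^{-3/4}$.

Let $\tau=\gamma/100$. Call $\sigma$ *good* if all these $s\ell+1$ variables lie within $\tau$ of their means. By Chebyshev's inequality, (1), and $\gamma^{-2}\le m^{1/5}$, the probability that $\sigma$ is not good is at most

$$(s\ell+1)\,m^{-3/4}\,\tau^{-2}\le10^4\,m^{9/20-3/4+1/5}\ln m=10^4\,m^{-1/10}\ln m\le\tfrac12.$$

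Hence there is a matrix $W$ for which at least half of all words are good. Let $\Gamma$ be the set of these words.

For $\sigma\in\Gamma$, put $y^\sigma(j)=\rho_j/(mZ)$. This is a probability distribution, and $\sum_jW(\omega,j)\,y^\sigma(j)=Z_\omega/Z$. Finally,

$$\Big|\frac{Z_\omega}{Z}-\beta_\omega\Big|\le\frac{|Z_\omega-\beta_\omega|+\beta_\omega|Z-1|}{Z}\le\frac{(1+\gamma)\tau}{1-\tau}\le2\tau=\frac{\gamma}{50}.\qquad\square$$

### B. The Adversary Oracle for Network Security Games

We use the standard rounding method for multi-objective shortest paths (see Papadimitriou & Yannakakis, 2000).

Given $x$, round each $x_i(e)$ down to a multiple $\tilde x_i(e)$ of $\delta/(k|V|)$. A *state* consists of a vertex and a vector of $k$ such multiples in $[0,1]$. There are at most $|V|(k|V|/\delta+1)^k$ states. A state is *reachable* if some walk from a source to its vertex has exactly these $k$ rounded sums. Breadth-first search finds all reachable states, with a walk for each.

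Among the reachable states at targets, choose one that maximizes the *rounded gain*, which is the target's value times $\prod_i(1-\text{$i$-th sum})$. Delete the cycles from its walk to obtain a simple path $\hat\pi$. This does not increase any sum.

Let $\pi^*$ be an exact best response. It is a simple path, so its rounded sums are at most $1$ and it defines a reachable state. Hence the rounded gain of $\hat\pi$ is at least that of $\pi^*$. Since we rounded down, the rounded gain of $\pi^*$ is at least its true gain.

The path $\hat\pi$ has fewer than $|V|$ edges, so rounding changes each factor $1-x_i(\hat\pi)\in[0,1]$ by at most $\delta/k$. Its true gain is therefore within $\delta$ of its rounded gain. It follows that $u(x,\hat\pi)\le g(x)+\delta$. □
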